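# Spanning Tree Encodings and Asymptotically Tight Size Bounds for the Minimum Labeling Spanning k-Forest Problem

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Estudamos quantos vértices são necessários para reescrever uma instância do problema da k-floresta geradora minimamente rotulada como uma instância do caso $k=1$, com os mesmos conjuntos viáveis de rótulos e permitindo arestas paralelas. Para um grafo com $n$ vértices, bastam $\binom{n-1}{k}+1$. Para $k$ fixo e $n\to\infty$, esse valor é ótimo no pior caso, a menos de um fator $1+o(1)$. Para $n=2k+1$, pode ser necessário um número exponencial de vértices.

**PALAVRAS CHAVE.** Florestas Geradoras, Reduções, Grafos Rotulados em Arestas.

**ABSTRACT**

We ask how many vertices are needed to rewrite an instance of the minimum labeling spanning k-forest problem as an instance of the tree case $k=1$ with the same feasible label sets, parallel edges being allowed. For a graph on $n$ vertices, $\binom{n-1}{k}+1$ vertices suffice. For fixed $k$ and $n\to\infty$, this is optimal in the worst case up to a factor $1+o(1)$, even if a fixed number of surplus components is tolerated. For $n=2k+1$, exponentially many vertices can be necessary. The lower bounds use no complexity assumption.

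**KEYWORDS.** Spanning Forests. Reductions. Edge-labeled Graphs.

## 1. Introduction

Let $G=(V,E,L,\ell)$ be an edge-labeled graph (ELG) on $n$ vertices, where $\ell:E\to L$ and parallel edges are allowed. For $S\subseteq L$, let $G[S]$ be the spanning subgraph formed by the edges with labels in $S$, and let $c(G[S])$ be its number of components. Given $1\le k<n$, the minimum labeling spanning $k$-forest problem (MLSkFP) asks for a smallest $S$ with $c(G[S])\le k$. The case $k=1$ is the minimum labeling spanning tree problem (MLSTP).

In [Corrêa and Campêlo, 2025], the MLSTP is reduced to the MLSkFP, and a greedy algorithm and two valid inequalities for trees are adapted to forests. This suggests the converse question: *is every $k$-forest instance a tree instance on the same labels, and how large must that tree instance be?*

**Definition 1.1.** *Let $k<t\le n$. A $(k,t)$-encoding of $G$ is an ELG $\Gamma$ with label set $L$ such that $\Gamma[S]$ is connected whenever $c(G[S])\le k$, and disconnected whenever $c(G[S])\ge t$. The encoding is exact if $t=k+1$.*

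For example, let $G$ be a star with three differently labeled edges and let $k=2$. A triangle with the same three labels is an exact encoding.

An exact encoding preserves all feasible label sets, hence also optimal and approximate solutions under any label weights. Conversely, suppose an ELG on $L$ preserves the optimum within a fixed factor under all positive weights. Giving weight $\varepsilon\to0$ to $S$ and weight $1$ to the other labels shows that it is an exact encoding. Larger values of $t$ describe reductions that may exceed the allowed number of components.

Let $N(n,k)$ be the least $N$ such that every ELG on $n$ vertices has an exact encoding on at most $N$ vertices. We prove that

$$2\binom{n+k-1}{k}\Big/\binom{2k}{k}\;\le\; N(n,k)\;\le\;\binom{n-1}{k}+1 .$$

The main result is that, for every fixed $k$,

$$N(n,k)=(1+o(1))\,\frac{n^k}{k!}\qquad(n\to\infty).$$

## 2. Related Work

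The MLSTP is due to [Chang and Leu, 1997] and the MLSkFP to [Corrêa and Campêlo, 2024]. If each label occurs on at most $b$ edges, the greedy heuristic MVCA has the tight approximation factor $H_b=\sum_{i\le b}1/i$ for trees [Xiong et al., 2005] and for $k$-forests [Corrêa and Campêlo, 2025].

The latter work also expresses forests as trees through the extended ELG of [Figueredo, 2020]. That construction adds $n$ labels and a side constraint allowing at most $k$ of them, so it does not produce an MLSTP instance. NP-completeness provides a polynomial reduction between the decision problems, but not one that keeps the feasible label sets. Our lower bounds concern only reductions that keep them in the sense of Definition 1.1.

In the language of [Skyum and Valiant, 1985], an exact encoding is essentially a monotone projection to graph connectivity. We know of no earlier study of $N(n,k)$. The construction of Section 3 is a rooted variant of the token graphs of [Fabila-Monroy et al., 2012]. Section 4 uses the random contraction method [Karger and Stein, 1996], which was applied to labeled graphs in [Ghaffari et al., 2017]. That method gives the exponent $k$. The leading constant requires the structural analysis of Section 5.

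One external result is used. Let $\pi_m$ be the partition of an $m$-set into singletons, and obtain $\pi_{i-1}$ from $\pi_i$ by merging a uniformly random pair of blocks.

**Theorem 2.1** (Kingman [1982])**.** *The probability that $\pi_t$ equals a given partition with blocks $B_1,\dots,B_t$ is proportional to $|B_1|!\cdots|B_t|!$.*

## 3. Tree Encoding

The idea is to let a vertex of the encoding record the positions of $k$ tokens in $G$.

**Definition 3.1.** *Fix $r\in V$. The vertices of $\Gamma_k(G)$ are the $k$-subsets of $V\setminus\{r\}$ and one further vertex $\infty$. For a $(k-1)$-subset $A$ of $V\setminus\{r\}$ and $x\in V$, put*

$$[A,x]=\begin{cases}A\cup\{x\},&x\notin A\cup\{r\},\\ \infty,&\text{otherwise.}\end{cases}$$

*For every such $A$ and every edge $e=xy$ of $G$, an edge with label $\ell(e)$ joins $[A,x]$ to $[A,y]$. Loops are discarded.*

**Theorem 3.2.** *For every $S\subseteq L$,*

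$$c(\Gamma_k(G)[S])=1+\binom{c(G[S])-1}{k}.$$

*Hence $\Gamma_k(G)$ is an exact encoding on $\binom{n-1}{k}+1$ vertices. It multiplies the frequency of each label by at most $\binom{n-1}{k-1}$.*

*Proof.* A path from $x$ to $y$ in $G[S]$ gives a walk from $[A,x]$ to $[A,y]$ in $\Gamma_k(G)[S]$. Call a $k$-set *scattered* if its elements lie in $k$ different components of $G[S]$, none containing $r$.

If $T$ is not scattered, some $x\in T$ shares a component with some $y\in(T\setminus\{x\})\cup\{r\}$. Then $T=[T\setminus\{x\},x]$ is connected to $[T\setminus\{x\},y]=\infty$.

Two scattered sets meeting the same components are connected, by replacing one element at a time. Conversely, an edge with label in $S$ that leaves a scattered set ends at a scattered set meeting the same components. So the components other than that of $\infty$ correspond to the choices of $k$ components of $G[S]$ avoiding $r$. The frequency bound counts the sets $A$. ∎

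The formula is nondecreasing in $c(G[S])$. Therefore every run of the generalized MVCA of [Corrêa and Campêlo, 2025] on $G$ is a run of the ordinary MVCA on $\Gamma_k(G)$.

## 4. Lower Bound by Random Contraction

Let $R_n$ be the complete graph on $n$ vertices with a different label on each edge. Write $|\Gamma|$ for the number of vertices of $\Gamma$, and put $\mu_m=\binom{m+k-1}{k}$.

**Theorem 4.1.** *For all $1\le k<t\le n$, every $(k,t)$-encoding of $R_n$ has at least $2\mu_n/\mu_t$ vertices.*

The proof uses a class of ELGs that is closed under contraction.

**Definition 4.2.** *For $m\ge t$, an $m$-system is an ELG $\Gamma$ whose labels are the pairs of an $m$-set $P$ of points, such that $\Gamma[S]$ is connected whenever the graph $(P,S)$ has at most $k$ components.*

Given a partition $\pi$ of $P$ into at least $t$ blocks, form $\Gamma/\pi$ by contracting every edge whose label lies inside a block. Each remaining edge is labeled by the pair of blocks that its label meets. Then $\Gamma/\pi$ is a system whose points are the blocks. Indeed, a set of pairs of blocks with at most $k$ components lifts, together with all pairs inside blocks, to a set of pairs of points with at most $k$ components.

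With the random partitions of Section 2, put

$$\Gamma_i=\Gamma/\pi_i,\qquad p(\Gamma)=\Pr(|\Gamma_t|\ge2).$$

Thus $\Gamma_{i-1}$ arises from $\Gamma_i$ by contracting a uniformly random label, and $\mathbb E\,p(\Gamma_i)=p(\Gamma)$ for $t\le i\le m$. A $(k,t)$-encoding of $R_n$ is an $n$-system with $p=1$.

Let $\Gamma$ be an $m$-system with $|\Gamma|\ge2$. Let $s(v,l)$ be the number of vertices in the component of $v$ in $\Gamma[\{l\}]$, and let $D(v)=\{l:s(v,l)\ge2\}$. Removing the labels of $D(v)$ isolates $v$. The remaining pairs therefore form a graph on $P$ with at least $k+1$ components, and so

$$|D(v)|\ge d_m:=\binom m2-\binom{m-k}2=km-\binom{k+1}2 .$$

Define the *excess* of $v$ by $\operatorname{ex}(v)=\sum_l\bigl(1-1/s(v,l)\bigr)-d_m/2$. Then

$$\operatorname{ex}(v)\ \ge\ \tfrac12\bigl(|D(v)|-d_m\bigr)+\tfrac16\,\bigl|\{l:s(v,l)\ge3\}\bigr|, \tag{1}$$

and both terms on the right are nonnegative. Put $X(\Gamma)=\sum_v\operatorname{ex}(v)$ and $\|\Gamma\|=|\Gamma|$. For a system with one vertex, put $X(\Gamma)=\|\Gamma\|=0$.

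**Lemma 4.3.** *For every $m$-system $\Gamma$ and $t\le j\le m$,*

$$\frac{\mathbb E\|\Gamma_j\|}{\mu_j}+\sum_{i=j+1}^m\frac{\mathbb E\,X(\Gamma_i)}{\binom i2\mu_{i-1}}\ \le\ \frac{\|\Gamma\|}{\mu_m}. \tag{2}$$

*Proof.* Suppose $|\Gamma|\ge2$ and $m>t$. Contracting a label $l$ removes $\sum_v(1-1/s(v,l))$ vertices. Averaging over $l$ gives

$$\mathbb E\|\Gamma_{m-1}\|\le\Bigl(1-\frac{d_m}{m(m-1)}\Bigr)\|\Gamma\|-\frac{X(\Gamma)}{\binom m2}.$$

This also holds when $|\Gamma|=1$. The identity

$$(2m-k-1)(m+k-1)-2m(m-1)=(k-1)(m-k-1)\ge0$$

shows that the coefficient of $\|\Gamma\|$ is at most $(m-1)/(m+k-1)=\mu_{m-1}/\mu_m$. Divide by $\mu_{m-1}$ and iterate. ∎

*Proof of Theorem 4.1.* Since $\mathbb E\|\Gamma_t\|\ge2p(\Gamma)$, inequality (2) gives

$$|\Gamma|\ge 2p(\Gamma)\,\mu_m/\mu_t \tag{3}$$

for every $m$-system. Take $m=n$ and $p=1$. ∎

For $t=k+1$ this is the lower bound stated in the introduction. When $n=2k+1$, it equals $2\prod_{i=1}^k\frac{2k+i}{k+i}\ge2(3/2)^k$. Hence exact encodings of polynomial size do not always exist when $k$ is part of the input.

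## 5. Asymptotic Tightness

For exact encodings and large $n$, Theorems 3.2 and 4.1 differ by a factor of about $\binom{2k}{k}/2$. This section closes that gap.

**Theorem 5.1.** *Fix $1\le k<t$. As $n\to\infty$, every $(k,t)$-encoding of $R_n$ has at least $(1-o(1))\,n^k/k!$ vertices.*

The proof shows that a system of nearly minimum size resembles a token graph. Almost every vertex can be assigned a $k$-set of points, and almost every label at that vertex moves one token. This forces almost all $k$-sets to occur. Implied constants below depend only on $k$ and $t$.

### 5.1. Extremal Systems

Define

$$\gamma=\lim_{\delta\to0}\ \inf\bigl\{|\Gamma|/\mu_m:\ \Gamma\text{ is an }m\text{-system},\ m\ge1/\delta,\ p(\Gamma)\ge1-\delta\bigr\}.$$

By (3) and Theorem 3.2, $0<\gamma\le1$. Every sequence of systems with $m\to\infty$ and $p\to1$ satisfies

$$|\Gamma|\ge(\gamma-o(1))\,\mu_m, \tag{4}$$

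and some such sequence has $|\Gamma|/\mu_m\to\gamma$. It suffices to prove $\gamma\ge1$.

**Lemma 5.2.** *There are $m$-systems $J$ with $m\to\infty$, and integers $m'$ with $1/4\le m'/m\le2/3$, such that*

$$p(J)\to1,\qquad |J|/\mu_m\to\gamma,\qquad X(J)=o(m^{k+1}),\qquad \mathbb E\,X(J/\pi_{m'})=o(m^{k+1}).$$

*Proof.* Take $n$-systems $\Gamma$ with $n\to\infty$, $p(\Gamma)\to1$ and $|\Gamma|/\mu_n\to\gamma$. Let $n/4\le i\le n$. Since $\mathbb E\,p(\Gamma_i)=p(\Gamma)$, we have $p(\Gamma_i)\to1$ in probability. By (4), $\|\Gamma_i\|/\mu_i\ge\gamma-o(1)$ with probability $1-o(1)$. By (2), the mean of this nonnegative variable is at most $\gamma+o(1)$. Hence it tends to $\gamma$ in mean and in probability.

Applying (2) with $j=\lceil n/4\rceil$ now gives $\sum_{i>j}\mathbb E\,X(\Gamma_i)=o(n^{k+2})$. So there are $m\in[3n/4,n]$ and $m'\in(j,n/2]$ for which $\mathbb E\,X(\Gamma_m)$ and $\mathbb E\,X(\Gamma_{m'})$ are $o(n^{k+1})$. By Markov's inequality, applied to $X(\Gamma_m)$ and to $\mathbb E[X(\Gamma_{m'})\mid\Gamma_m]$, some outcome $J$ of $\Gamma_m$ has all four properties. ∎

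Fix such a sequence $J$. Two vertices of $J$ form a *thick pair* if the edges between them carry at least $\sqrt m$ different labels.

**Lemma 5.3.** *Only $o(m^k)$ vertices of $J$ belong to thick pairs.*

*Proof.* Choose a probability vector $(\omega_1,\dots,\omega_t)$ uniformly from the simplex, and color the points independently according to it. A given coloring with class sizes $m_1,\dots,m_t$ has probability proportional to $m_1!\cdots m_t!$. By Theorem 2.1, conditioned on all $t$ colors appearing, the color classes are distributed as $\pi_t$. With probability $1-o(1)$, all colors appear and $\min_i\omega_i\ge m^{-1/8}$.

The labels of a thick pair form a graph on the points with at least $\sqrt m$ edges. This graph contains a forest with at least $m^{1/4}$ edges. Suppose $\min_i\omega_i\ge m^{-1/8}$, and reveal the colors from the roots of the forest outwards. The probability that none of its edges is monochromatic is at most

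$$(1-m^{-1/8})^{m^{1/4}}\le\exp(-m^{1/8}).$$

There are $O(m^{2k})$ pairs of vertices. So with probability $1-o(1)$, every thick pair has a label inside a block of $\pi_t$ and is identified in $J/\pi_t$.

Let $J'$ be obtained from $J$ by identifying the two vertices of every thick pair. It is an $m$-system, and we have just shown that $p(J')\ge p(J)-o(1)$. By (4), $|J|-|J'|=o(m^k)$. At most $2(|J|-|J'|)$ vertices belong to thick pairs. ∎

### 5.2. Vertex Types

Choose positive $\eta\to0$ so slowly that $X(J)=o(\eta m^{k+1})$. Call a vertex $v$ *regular* if $\operatorname{ex}(v)\le\eta m$ and $v$ belongs to no thick pair. All but $o(m^k)$ vertices are regular.

Let $v$ be regular, so that $|D(v)|\le d_m+2\eta m$ by (1). The pairs outside $D(v)$ form a graph with at least $k+1$ components. Suppose more than $k$ points lie outside its largest component. If that component has at least $m/2$ points, then $|D(v)|\ge(k+1)(m-k-1)$. Otherwise $|D(v)|\ge m^2/4$. Both are impossible for large $m$.

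Thus exactly $k$ points lie outside the largest component, and they are isolated. They form the *type* $T(v)$. The set $D(v)$ consists of the $d_m$ pairs meeting $T(v)$ and at most $2\eta m$ further pairs, called the *extra labels* of $v$.

A *flag* is a triple $(v,a,x)$ with $v$ regular, $a\in T(v)$, and $x$ a point outside $T(v)$. It is a *move* if the component of $v$ in $J[\{ax\}]$ is $\{v,u\}$, where $u$ is regular and

$$T(u)=(T(v)\setminus\{a\})\cup\{x\}.$$

**Lemma 5.4.** *All but $o(m^{k+1})$ flags are moves.*

*Proof.* By (1), at most $6X(J)$ flags have $s(v,ax)\ge3$. Every other flag has a partner $u$ such that $\{v,u\}$ is a component of $J[\{ax\}]$. The partner and the label $ax$ determine the flag.

The flags with an irregular partner number at most

$$\sum_{u\text{ irregular}}\bigl(d_m+2\operatorname{ex}(u)\bigr)=o(m^{k+1}).$$

For regular $u$, at most $2\eta m+\binom k2$ labels of $D(u)$ fail to meet $T(u)$ in exactly one point. The corresponding flags also number $o(m^{k+1})$. Apart from these, a flag that is not a move has one of two kinds:

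1. $a\in T(u)$ and $x\notin T(u)$;
2. $x\in T(u)$, $a\notin T(u)$ and $T(u)\setminus\{x\}\ne T(v)\setminus\{a\}$.

We show that the number of flags of each kind is $O(\mathbb E\,X(J/\pi))$, where $\pi=\pi_{m'}$. By Lemma 5.2, this completes the proof.

Put $\theta=m'/m$ and $\sigma=4^{-4k}$. For bounded $j$ and $m'\le i\le m$, any $j$ given blocks of $\pi_i$ are still blocks of $\pi$ with probability

$$\prod_{h=m'+1}^{i}\binom{h-j}2\Big/\binom h2=(m'/i)^{2j}+o(1). \tag{5}$$

Two given points share a block of $\pi$ with probability at most

$$\sum_{h=m'+1}^m\binom h2^{-1}=\frac2{m'}-\frac2m\in\Bigl[\frac1m,\frac6m\Bigr]. \tag{6}$$

For a flag with partner $u$, let $A=T(u)\cup T(v)$. Then $|A|\le2k$ and $\theta^{2|A|}\ge\sigma$.

*Kind 1.* Here $x\notin A$. Let $B$ be the block of $\pi$ containing $x$. By (5), the probability that all points of $A$ are singleton blocks and $|B|\ge2$ is

$$\theta^{2|A|}(1-\theta^2)+o(1)\ge5\sigma/9-o(1).$$

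We exclude three events, whose probabilities are bounded using (6):

- An extra label of $u$ or $v$ lies inside a block. This has probability at most $24\eta$.
- Some $y\in B\setminus\{x\}$ is such that $ay$ labels an edge between $u$ and $v$. This has probability at most $6/\sqrt m$, since the pair is not thick.
- $|B|>28/\sigma$. This has probability at most $\sigma/4$, since $\mathbb E|B|\le7$.

For large $m$, the remaining event has probability at least $\sigma/4$. On it, no label of $D(u)\cup D(v)$ lies inside a block, so neither $u$ nor $v$ is merged with another vertex in $J/\pi$.

Take $y\in B\setminus\{x\}$. Since $a\in T(v)$, an edge labeled $ay$ joins $v$ to a vertex $w\ne v$, and $w\ne u$ by the second exclusion. In $J/\pi$, the label $l=\{\{a\},B\}$ joins $v$ both to $u$ and to the image of $w$. Hence $s(v,l)\ge3$ there.

Each pair $(v,l)$ arises in this way from at most $28/\sigma$ flags. By (1), $\mathbb E\,X(J/\pi)$ is at least $\frac16\cdot\frac\sigma{28}\cdot\frac\sigma4$ times the number of flags of kind 1.

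*Kind 2.* Here $a,x\in A$ and $|A\setminus\{a,x\}|\ge k$. Let $F$ be the event that $\{a,x\}$ is a block of $\pi$ and the other points of $A$ are singleton blocks. Summing over the step at which $a$ and $x$ merge, (5) and (6) give $\Pr(F)\ge(\sigma-o(1))/m$.

Conditioned on $F$ and on that step, every other step merges a uniformly random pair of blocks disjoint from $A$. So a given pair other than $ax$ lies inside a block with conditional probability $O(1/m)$. The vertices $u$ and $v$ have at most $4\eta m$ extra labels. Thus, with probability at least $\sigma/(2m)$, the event $F$ holds and $ax$ is the only label of $D(u)\cup D(v)$ inside a block.

In that case exactly $u$ and $v$ are merged into one vertex $z$ of $J/\pi$. The set $A$ is a union of at least $k+1$ blocks. Let $B$ be one of them and let $B'$ be a block disjoint from $A$. Every pair between $B$ and $B'$ belongs to $D(u)\cup D(v)$. Therefore $\{B,B'\}\in D(z)$, unless such a pair labels an edge between $u$ and $v$. It follows that

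$$|D(z)|\ge(k+1)(m'-2k)-\sqrt m .$$

Since $d_{m'}\le km'$, inequality (1) gives $\operatorname{ex}(z)\ge m/12$ for large $m$.

Each $z$ arises from at most $2k^2$ flags. So $\mathbb E\,X(J/\pi)$ is at least $\frac{\sigma}{2m}\cdot\frac m{12}\cdot\frac1{2k^2}$ times the number of flags of kind 2. ∎

### 5.3. Counting Types

*Proof of Theorem 5.1.* Let $f(T)$ be the number of regular vertices of type $T$. Call two $k$-sets *adjacent* if they share $k-1$ points. For an ordered adjacent pair $(T,T')$, write $T'=(T\setminus\{a\})\cup\{x\}$.

There are $f(T)$ flags $(v,a,x)$ with $T(v)=T$. At most $f(T')$ of them are moves, because their partners are distinct vertices of type $T'$. By Lemma 5.4,

$$\sum_{(T,T')\text{ adjacent}}\bigl(f(T)-f(T')\bigr)_+=o(m^{k+1}).$$

The sum has $\binom mk k(m-k)$ terms, so their average is $o(1)$.

Choose a uniformly random sequence of distinct points $a_1,\dots,a_k,x_1,\dots,x_k$, and put $T_i=\{x_1,\dots,x_i,a_{i+1},\dots,a_k\}$. Each $(T_{i-1},T_i)$ is a uniformly random adjacent pair. Adding the $k$ differences gives

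$$\mathbb E\bigl(f(T_0)-f(T_k)\bigr)_+=o(1).$$

Let $\beta$ be the fraction of $k$-sets with $f=0$. Given $T_0$, the set $T_k$ is uniform among the $k$-sets disjoint from $T_0$, and these are all but a fraction $O(1/m)$ of the $k$-sets. The last expectation is therefore at least $(\beta-O(1/m))\,\mathbb Ef(T_0)$.

By Lemma 5.2, $\mathbb Ef(T_0)\to\gamma>0$, so $\beta\to0$. Almost every $k$-set is thus the type of a vertex. Hence $|J|\ge(1-o(1))\binom mk$ and $\gamma\ge1$. ∎

The label frequencies in Theorem 3.2 are also asymptotically optimal.

**Corollary 5.5.** *Fix $1\le k<t$. In every $(k,t)$-encoding of $R_n$, the average number of edges per label is at least $(1-o(1))\,n^{k-1}/(k-1)!$.*

*Proof.* Every vertex of an encoding $\Gamma$ meets at least $d_n$ edges, so there are at least $|\Gamma|d_n/2$ edges. Divide by $\binom n2$ and apply Theorem 5.1. ∎

The graph $R_n$ has $b=1$, while the harmonic bound for any of its encodings is at least $(k-1)\ln n-O(1)$. For fixed $k\ge2$, the $H_b$ guarantee for forests therefore cannot be obtained by applying the guarantee for trees to an encoding.

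Theorem 5.1 needs some restriction on $k$. For $k=n-2$, a label set of $R_n$ is feasible exactly when it has at least two labels. Assign to the labels distinct partitions of a set of $O(\log n)$ vertices into two nonempty parts, and connect each part by a path with the corresponding label. One label leaves two components and any two labels connect the graph. This is an exact encoding, whereas $\Gamma_k(R_n)$ has $n$ vertices.

## 6. Conclusion

Every instance of the MLSkFP is equivalent to an instance of the MLSTP on the same labels, with parallel edges allowed. For fixed $k$, the worst case requires $(1+o(1))n^k/k!$ vertices, and tolerating a fixed number of surplus components does not change this. When $k$ is part of the input, the required size can be exponential.

Two questions remain open. The proof of Theorem 5.1 gives no explicit error term, and we do not know whether $N(n,k)=\binom{n-1}{k}+1$ once $n$ is large in terms of $k$. The exact exponential growth rate of $N(n,k)$ for $k$ proportional to $n$ is also undetermined.
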